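\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{assume}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\Yh}{\hat{\bar Y}}
\newcommand{\HN}{H_{0\mathrm N}}
\newcommand{\HF}{H_{0\mathrm F}}
\newcommand{\tp}{^{\top}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{\bf Randomization Tests for Weak Null Hypotheses\\ at Vanishing Significance Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu and Ding (2021) proved that the Fisher randomization test (FRT) with a studentized statistic is asymptotically conservative for a weak null hypothesis at each fixed level $\alpha$. We ask how fast $\alpha$ may vanish while the type I error stays below $\{1+o(1)\}\alpha$. We consider a completely randomized experiment with $N$ units and a fixed number of arms, each with a non-vanishing share of the units. The potential outcomes are fixed and have kurtosis at most $\kappa=o(N)$. We add a skewness correction to the studentized statistic. The resulting FRT remains exact under the sharp null hypothesis. For every contrast matrix, it has the above guarantee under the weak null hypothesis when $\log(1/\alpha)=o\{(N/\kappa)^{1/2}\}$. The uncorrected FRT attains the same range with two arms. In general it attains $\log(1/\alpha)=o\{(N/\kappa)^{1/3}\}$, and a $2^2$ factorial example shows that the exponent $1/3$ is sharp. The order $(N/\kappa)^{1/2}$ is a barrier in balanced two-arm experiments with $\kappa\ge2$. Beyond it, the guarantee fails for every test that, under sharp null hypotheses, spends a fixed fraction of its level on large differences in means.
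\end{abstract}

\section{Introduction to Randomization Tests at Small Levels}
\subsection{Literature Review}
Random assignment gives the Fisher randomization test (FRT) an exact $p$-value under any sharp null hypothesis. A weak null hypothesis restricts only averages of potential outcomes, and the validity of the FRT then depends on the test statistic. Wu and Ding (2021, Theorem 1) studied a studentized Wald statistic $X^2$ for $m$ contrasts. Under bounded fourth moments, its randomization distribution tends to $\chi^2_m$, which dominates the limit of its sampling distribution under the weak null hypothesis. Hence the $p$-value satisfies
\begin{equation}\label{e:fixed}
\PP(p\le\alpha)\le\alpha+o(1)\quad\text{for each fixed }\alpha .
\end{equation}
Their theorem builds on Ding and Dasgupta (2018), and on the studentized permutation tests of Janssen (1997) and Chung and Romano (2013).

Later work has gone in several directions. Zhao and Ding (2021) and Cohen and Fogarty (2022) extended \eqref{e:fixed} to covariate adjustment, rerandomization and prepivoted statistics. Shi and Ding (2026) gave Berry--Esseen bounds for design-based estimators, and Fogarty (2021) obtained faster error rates for permutation tests with independent samples. These results concern absolute errors. Sudijono, Dobriban and Tchetgen Tchetgen (2026) proved that the FRT is valid for the weak null hypothesis in finite samples, for binary outcomes in balanced two-arm designs. The finite-sample intervals of Freidling (2026) and Sandoval et al.\ (2026) use known bounds on the outcomes. Chen, Kiesel and Woody (2026) described how studentized inference fails when a few units dominate the variance.

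An absolute error bound is uninformative at levels smaller than the bound. Such levels arise when an experiment has many outcomes and the $p$-values are adjusted for multiplicity. For independent samples, the relevant relative errors are well understood; see Jing, Shao and Wang (2003) and Wang (2005) for the $t$ statistic, and Liu and Shao (2013) for Hotelling's statistic. Fan, Hall and Yao (2007) found the ranges $\log(1/\alpha)=o(N^{1/3})$ for normal calibration and $o(N^{1/2})$ for bootstrap calibration. For finite populations, Hu, Robinson and Wang (2007) treated the mean and $t$ statistic of one simple random sample. Chen, Fang and Shao (2013), Frolov (2019), and Liu, Liu and Lu (2026) treated linear permutation statistics standardized by their true variance. We know of no corresponding result for the FRT under a weak null hypothesis with general outcomes. There the variance estimator is inconsistent, and the reference distribution comes from a data-dependent, incorrect table of potential outcomes.

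\subsection{Contributions}
We strengthen \eqref{e:fixed} to
\begin{equation}\label{e:goal}
\limsup_{N\to\infty}\ \sup_{\alpha_N\le\alpha\le1}\frac{\PP(p\le\alpha)}{\alpha}\le1 .
\end{equation}
We work with completely randomized experiments with a fixed number of arms, whose shares of the $N$ units are bounded away from zero. Let $\kappa$ be the largest kurtosis of the potential outcomes, and suppose that $n=N/\kappa\to\infty$. Under the fourth-moment assumption of Wu and Ding, $n$ is of order $N$.

First, we propose a skewness-corrected statistic. For every contrast matrix, its FRT satisfies \eqref{e:goal} when $\log(1/\alpha_N)=o(n^{1/2})$.

Second, the FRT with $X^2$ itself satisfies \eqref{e:goal} when $\log(1/\alpha_N)=o(n^{1/3})$, and a factorial example shows that this exponent is sharp. With two arms, the range extends to $o(n^{1/2})$, although the $\chi^2$ approximation can fail at $N^{1/3}$. The FRT thus has an advantage over the $\chi^2$ approximation that covers the entire weak null hypothesis. Fixed-level theory cannot detect it.

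Third, the order $n^{1/2}$ cannot be improved in general. In balanced two-arm experiments, \eqref{e:goal} fails beyond this order for every test that meets a mild non-degeneracy condition under sharp null hypotheses.

The positive results rest on one tail expansion, which shows how skewness and effect heterogeneity compete. Its proof combines several known ideas. We linearize the studentized statistic as in the self-normalized literature (Jing, Shao and Wang, 2003). We integrate over the linearizing parameter, in the spirit of the mixture method of Chan and Lai (2000). We obtain cumulant bounds from a zero-free region, as in Lebowitz et al.\ (2016), using the theorem of Barvinok (2016) on permanents.

\subsection{Organization and Notation}
Section \ref{s:fw} gives the framework, and Section \ref{s:stat} the main results. Section \ref{s:sc} treats special cases, and Section \ref{s:disc} lists what remains open. All proofs are in the supplementary material.

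We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Psi_m(r)=\PP(\chi^2_m\ge r^2)$. Limits are taken as $N\to\infty$. The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $J$ and $p_0$ below, and on quantities declared to be fixed.

\section{Framework}\label{s:fw}
\subsection{Completely Randomized Experiments}
Unit $i\in\{1,\dots,N\}$ has fixed real potential outcomes $Y_i=(Y_i(1),\dots,Y_i(J))\tp$, whose average is $\bar Y$. The assignment $W=(W_1,\dots,W_N)$ is uniform over all assignments with $N_j\ge2$ units in arm $j$. Put $p_j=N_j/N$. We observe $Y_i^\obs=Y_i(W_i)$. Arm $j$ has sample mean $\Yh(j)$, sample variance $\hat S(j,j)$ with divisor $N_j-1$, and third central sample moment
\[
\hat m_3(j)=N_j^{-1}\sum_{i:W_i=j}\{Y_i^\obs-\Yh(j)\}^3 .
\]
Let $C\in\RR^{m\times J}$ have full row rank, rows summing to zero, and columns $C_1,\dots,C_J$. The weak null hypothesis is
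\[
\HN:\ C\bar Y=x .
\]

\subsection{Fisher Randomization Tests}
We use the imputation of Wu and Ding (2021). Fix $z\in\RR^J$ with $Cz=x$. The sharp null hypothesis $\HF$ states that $Y_i(j)-Y_i(k)=z_j-z_k$ for all $i,j,k$. It implies $\HN$, and it gives the imputed potential outcomes
\[
Y_i^*(j)=Y_i^\obs+z_j-z_{W_i}.
\]
For a statistic $T$, let $T_\pi$ be its value when a fresh completely randomized assignment is applied to the imputed population. The $p$-value is $p(T)=\PP(T_\pi\ge T\mid W)$. Under $\HF$ it is exact, in the sense that $\PP\{p(T)\le\alpha\}\le\alpha$ for all $N$, $\alpha$ and $T$.

\subsection{Asymptotics for Finite Populations}
Let $e_i(j)=Y_i(j)-\bar Y(j)$ and $\sigma_j^2=N^{-1}\sum_ie_i(j)^2$. Define
\[
\beta=\max_j\frac{\sum_i|e_i(j)|^3}{N\sigma_j^3},\qquad
\kappa=\max_j\frac{\sum_ie_i(j)^4}{N\sigma_j^4},\qquad n=\frac N\kappa .
\]
The Cauchy--Schwarz inequality and the monotonicity of $\ell^q$ norms give
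\begin{equation}\label{e:bk}
1/N\le\beta^2/N\le 1/n\le(\beta^2/N)^{2/3}.
\end{equation}

\begin{assume}\label{a:1}
The integers $J$ and $m$ are fixed, $\min_jp_j\ge p_0$ for a constant $p_0>0$, every $\sigma_j$ is positive, and $n\to\infty$.
\end{assume}

The population, $C$, $x$ and $z$ may all vary with $N$, and no moment needs to converge. The condition $n\to\infty$ is equivalent to $\max_{i,j}e_i(j)^2/(N\sigma_j^2)\to0$. So Assumption \ref{a:1} follows from either of the two assumptions in Theorem 1 of Wu and Ding (2021). Their fourth-moment assumption also makes $\kappa$ bounded.

\section{Test Statistics}\label{s:stat}
Let $\hat V=\sum_jC_jC_j\tp\hat S(j,j)/N_j$. The studentized statistic of Wu and Ding is
\[
X^2=(C\Yh-x)\tp\hat V^{-1}(C\Yh-x).
\]

\subsection{Skewness-Corrected Statistic}
Put $\hat\theta=\hat V^{-1}(C\Yh-x)$ and
\[
\Delta=\sum_{j=1}^J(\hat\theta\tp C_j)^3\,\hat m_3(j)/N_j^2 .
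\]
We propose
\[
\tilde X^2=X^2+\tfrac23\Delta,\quad\text{truncated to the interval }[X^2/2,\ 3X^2/2].
\]
If $\hat V$ is singular, we set both statistics to $+\infty$. The cubic term is a multi-arm version of the skewness corrections of Johnson (1978) and Hall (1992). It has the same form as the cubic term of the empirical likelihood ratio statistic of Owen (1990). The following is our main result.

\begin{thm}\label{t:main}
Let Assumption \ref{a:1} hold, and let $r_N\ge0$ satisfy $r_N=o(n^{1/4})$.
\begin{enumerate}[(i)]
\item Under $\HN$, uniformly in $0\le r\le r_N$,
\[
\PP(\tilde X^2\ge r^2)\le\{1+o(1)\}\Psi_m(r).
\]
\item Whether or not $\HN$ holds, there is an event $\cE$ with $\PP(\cE^c)\le Ke^{-cn}$ such that, uniformly in $W\in\cE$ and $0\le r\le r_N$,
\[
\PP(\tilde X^2_\pi\ge r^2\mid W)=\{1+o(1)\}\Psi_m(r).
\]
\item Under $\HN$, if $\log(1/\alpha_N)=o(n^{1/2})$, then uniformly in $\alpha_N\le\alpha\le1$,
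\[
\PP\{p(\tilde X^2)\le\alpha\}\le\{1+o(1)\}\alpha .
\]
\end{enumerate}
If $CY_i=x$ for all $i$, then (i) and (iii) hold with equality.
\end{thm}

When $\kappa$ is bounded, (ii) holds for almost all sequences of assignments, by the Borel--Cantelli lemma. Part (ii) also helps when a $p$-value is too small for Monte Carlo evaluation: on $\cE\cap\{\tilde X\le r_N\}$, the ratio of $p(\tilde X^2)$ to $\Psi_m(\tilde X)$ tends to one.

The correction does not affect first-order behavior. Lemma \ref{l:E} gives $|\tilde X^2-X^2|\le KX^3n^{-1/2}$ on $\cE$ under any hypothesis. The two statistics therefore differ by $o_{\PP}(1)$ when $X^2$ is bounded in probability. By the truncation, they diverge together.

\subsection{Studentized Statistic}
To compare $X^2$ with $\tilde X^2$, we expand both tails. Define
\[
\Gamma=\Big(\sum_jC_jC_j\tp\sigma_j^2/N_j\Big)^{-1/2},\qquad
a_i(j)=\frac{\Gamma C_je_i(j)}{N_j},\qquad
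\bar a_i=\sum_jp_ja_i(j)=\frac{\Gamma C(Y_i-\bar Y)}N .
\]
For $\lambda\in\RR^m$, let
\[
\mu(\lambda)=\sum_{i}\sum_jp_j\{\lambda\tp a_i(j)\}^3,\qquad b(\lambda)=\sum_i(\lambda\tp\bar a_i)^2 .
\]
The function $\mu$ measures skewness. The function $b$ measures the heterogeneity of the unit-level contrasts $CY_i$. Write $T_0=X^2$ and $T_1=\tilde X^2$. Let $U$ be uniform on the unit sphere of $\RR^m$, which is $\{-1,1\}$ when $m=1$.

\begin{thm}\label{t:tail}
Let Assumption \ref{a:1} and $\HN$ hold, and let $r\to\infty$ with $r=o(n^{1/4})$. For $\eta\in\{0,1\}$,
\[
\PP(T_\eta\ge r^2)=\Psi_m(r)\{A_\eta+o(M_\eta)\},
\]
where
\[
A_\eta=\EE\exp\Big\{\frac{(\eta-1)\mu(rU)}3-\frac{b(rU)}2\Big\},\qquad
M_\eta=\EE\exp\Big\{\frac{(\eta-1)\mu(rU)}3-\frac{b(rU)}5\Big\}.
\]
\end{thm}

The factor $e^{-\mu/3}$ is known for the $t$ statistic with independent observations (Wang, 2005), and the correction removes it. The factor $e^{-b/2}$ is specific to randomized experiments. It is the form that Neyman's conservativeness takes in the far tail.

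\begin{thm}\label{t:X2}
Let Assumption \ref{a:1} and $\HN$ hold. Then $p(X^2)$ satisfies \eqref{e:goal} in each of the following cases:
\begin{enumerate}[(i)]
\item $\log(1/\alpha_N)=o\{(N/\beta^2)^{1/3}\}$, and in particular if $\log(1/\alpha_N)=o(n^{1/3})$;
\item $J=2$ and $\log(1/\alpha_N)=o(n^{1/2})$.
\end{enumerate}
\end{thm}

Taking $\alpha_N$ constant in (i) recovers \eqref{e:fixed}.

\subsection{General Tests}
Further corrections cannot move the range of Theorem \ref{t:main} beyond the order $n^{1/2}$ in general. A statement of this kind must exclude tests that ignore the data or almost never reject. Condition \eqref{e:nondeg} below does so.

\begin{thm}\label{t:barrier}
Let $J=2$, $N_1=N_2$, $C=(1,-1)$, $x=0$ and $\hat\tau=\Yh(1)-\Yh(2)$. Let $2\le\kappa_N=o(N)$ and $\log(1/\alpha_N)/(N/\kappa_N)^{1/2}\to\infty$. Consider any sequence of tests for which there is a constant $c_0>0$ such that, for all large $N$,
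\begin{equation}\label{e:nondeg}
\PP\{\text{the test rejects and }N\hat\tau^2\ge c_0\log(1/\alpha_N)\}\ge c_0\alpha_N
\end{equation}
in every population with $Y_i(1)=Y_i(2)\in\{-1,1\}$ and $|\bar Y(1)|\le N^{-1/2}$. Then there are populations satisfying $\HN$ and $\kappa\le\kappa_N$ along which
\[
\PP(\text{the test rejects})/\alpha_N\to\infty .
\]
If also $\log(1/\alpha_N)=o(N)$, then the level-$\alpha_N$ FRTs with $X^2$ and with $\tilde X^2$ both satisfy \eqref{e:nondeg}.
\end{thm}

The proof leaves one large potential outcome unobserved. This device goes back to Bahadur and Savage (1956), and Chen, Kiesel and Woody (2026) use it for Wald intervals. Here the hidden outcome carries a vanishing share of the variance, so it is harmless at fixed levels.

\section{Special Cases}\label{s:sc}
\subsection{Treatment-Control Experiments}
For $J=2$, write $\mu(r)=\gamma r^3$ and $b(r)=s^2r^2$, and define $r_\alpha$ by $\Psi_1(r_\alpha)=\alpha$. Under $\HF$ we have $s=0$. For $\alpha\to0$ with $\log(1/\alpha)=o(n^{1/2})$, Theorem \ref{t:tail} then shows that the $\chi^2$ approximation has type I error
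\[
\PP(X^2\ge r_\alpha^2)=\{1+o(1)\}\,\alpha\cosh(\gamma r_\alpha^3/3).
\]
With a fixed unequal allocation, fixed nonzero skewness and bounded $\kappa$, $\gamma$ is of order $N^{-1/2}$. The $\chi^2$ approximation then fails once $\log(1/\alpha)$ is of order $N^{1/3}$.

The FRT with $X^2$ lasts longer for the following reason. The imputed population has skewness $\gamma^*=\gamma+O(sn^{-1/2})$, so a mismatch in skewness requires heterogeneity. But heterogeneity also makes the test conservative. In the proof of Theorem \ref{t:X2}(ii), the two effects together change the logarithm of the error ratio by at most
\[
Ksr^3n^{-1/2}-s^2r^2/5\le 5K^2r^4/(4n),
\]
whatever the value of $s$.

\subsection{$2^2$ Factorial Designs}
With more arms, $CY_i$ can be constant while the arms differ in shape. The compensation above is then absent.

\begin{prop}\label{p:fact}
Let $J=4$, $N_j=N/4$, $C=(1,1,-1,-1)$ and $x=0$. Let $Y_i=y_i(1,3,2,2)\tp$, where $y_i=3$ for a quarter of the units and $y_i=-1$ for the rest. Then $\HN$ holds and $\kappa=7/3$. If $\log(1/\alpha_N)/N^{1/3}\to t\in(0,\infty)$, then
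\[
\frac{\PP\{p(X^2)\le\alpha_N\}}{\alpha_N}\to\cosh\Big(\frac{16\,t^{3/2}}{27\sqrt3}\Big)>1,
\qquad
\frac{\PP\{p(\tilde X^2)\le\alpha_N\}}{\alpha_N}\to1 .
\]
\end{prop}

\subsection{Multiple Outcomes}
Wu and Ding (2021) treated a fixed number of outcomes and left a diverging number open. Theorem \ref{t:main} gives one answer, with no condition on the dependence among the outcomes.

\begin{cor}\label{c:fwer}
Consider $d$ outcomes in one completely randomized experiment with $J$ fixed and $\min_jp_j\ge p_0>0$. Each outcome has its own weak null hypothesis, and has positive variance and kurtosis at most $\kappa_N=o(N)$ in every arm. Suppose $\log d=o\{(N/\kappa_N)^{1/2}\}$. For fixed $\alpha$, reject each hypothesis with $p(\tilde X^2)\le\alpha/d$. Then the probability of rejecting some true weak null hypothesis is at most $\alpha+o(1)$. For $J=2$, the same holds with $p(X^2)$.
\end{cor}

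\section{Discussion}\label{s:disc}
Under the fourth-moment condition already used for fixed levels, an FRT can be exact for the sharp null hypothesis and asymptotically valid for the weak one down to levels $\exp\{-o(N^{1/2})\}$. Studentization suffices with two arms. With more arms it need not suffice, and one cubic term restores the range.

Our guarantees under the weak null hypothesis are asymptotic, and we give no rate for the $o(1)$ terms. We prove the barrier only for balanced two-arm experiments, and we do not describe the boundary case $\log(1/\alpha)\asymp n^{1/2}$. The barrier is a worst case over populations with a kurtosis bound, so stronger moment conditions may allow a wider range. Stratified designs, covariate adjustment and a growing number of arms are not covered.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
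\item Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. \emph{Ann. Math. Statist.} 27, 1115--1122.
\item Barvinok, A. (2016). Computing the permanent of (some) complex matrices. \emph{Found. Comput. Math.} 16, 329--342. arXiv:1405.1303.
\item Chan, H. P. and Lai, T. L. (2000). Asymptotic approximations for error probabilities of sequential or fixed sample size tests in exponential families. \emph{Ann. Statist.} 28, 1638--1669.
\item Chen, L. H. Y., Fang, X. and Shao, Q.-M. (2013). From Stein identities to moderate deviations. \emph{Ann. Probab.} 41, 262--293.
\item Chen, X., Kiesel, J. W. and Woody, J. R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.
\item Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. \emph{Ann. Statist.} 41, 484--507.
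\item Cohen, P. L. and Fogarty, C. B. (2022). Gaussian prepivoting for finite population causal inference. \emph{J. R. Stat. Soc. B} 84, 295--320.
\item Ding, P. and Dasgupta, T. (2018). A randomization-based perspective on analysis of variance: a test statistic robust to treatment effect heterogeneity. \emph{Biometrika} 105, 45--56.
\item Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.} 102, 1282--1288.
\item Fogarty, C. B. (2021). Prepivoted permutation tests. arXiv:2102.04423.
\item Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.
\item Frolov, A. N. (2019). On large deviations for combinatorial sums. arXiv:1901.04244.
\item Hall, P. (1992). On the removal of skewness by transformation. \emph{J. R. Stat. Soc. B} 54, 221--228.
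\item Hoeffding, W. (1951). A combinatorial central limit theorem. \emph{Ann. Math. Statist.} 22, 558--566.
\item Hu, Z., Robinson, J. and Wang, Q. (2007). Cram\'er-type large deviations for samples from a finite population. \emph{Ann. Statist.} 35, 673--696.
\item Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens--Fisher problem. \emph{Statist. Probab. Lett.} 36, 9--21.
\item Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \emph{Ann. Probab.} 31, 2167--2215.
\item Johnson, N. J. (1978). Modified $t$ tests and confidence intervals for asymmetrical populations. \emph{J. Amer. Statist. Assoc.} 73, 536--544.
\item Lebowitz, J. L., Pittel, B., Ruelle, D. and Speer, E. R. (2016). Central limit theorems, Lee--Yang zeros, and graph-counting polynomials. \emph{J. Combin. Theory Ser. A} 141, 147--183.
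\item Liu, H.-L., Liu, S.-H. and Lu, D. (2026). Refined Cram\'er-type moderate deviations by Stein's method under dependence. arXiv:2610.29078.
\item Liu, W. and Shao, Q.-M. (2013). A Cram\'er moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests. \emph{Ann. Statist.} 41, 296--322.
\item Owen, A. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.
\item Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.
\item Shi, L. and Ding, P. (2026). Berry--Esseen bounds for design-based causal inference with possibly diverging treatment levels and varying group sizes. \emph{Ann. Statist.} 54, 324--349.
\item Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.
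\item Wang, Q. (2005). Limit theorems for self-normalized large deviation. \emph{Electron. J. Probab.} 10, 1260--1285.
\item Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. \emph{J. Amer. Statist. Assoc.} 116, 1898--1913. arXiv:1809.07419.
\item Zhao, A. and Ding, P. (2021). Covariate-adjusted Fisher randomization tests for the average treatment effect. \emph{J. Econometrics} 225, 278--294.
\end{list}}

\clearpage
\begin{center}{\bf\Large Supplementary Material}\end{center}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelem}{A\arabic{lem}}

Section \ref{s:lem} proves four lemmas, Section \ref{s:pf} the theorems, and Section \ref{s:other} the remaining results. Our statements concern arbitrary sequences of populations and thresholds. We may therefore pass to subsequences, and we obtain uniformity by making a worst choice at each $N$.

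Let $\bar e_j=\Yh(j)-\bar Y(j)$ and $\rho_i=\max_j|a_i(j)|$. By definition,
\begin{equation}\label{e:norm}
\sum_ia_i(j)=0,\qquad\sum_i\sum_jp_ja_i(j)a_i(j)\tp=I_m .
\end{equation}
Jensen's inequality then gives $b(\lambda)\le|\lambda|^2$. Taking traces gives $|\Gamma C_j|^2\sigma_j^2\le mN_j$. Hence
\begin{equation}\label{e:rho}
|\Gamma C_j|\le\frac{KN^{1/2}}{\sigma_j},\qquad
\sum_i\rho_i^2\le K,\qquad
\sum_i\rho_i^3\le\frac{K\beta}{N^{1/2}}\le\frac K{n^{1/2}},\qquad
\sum_i\rho_i^4\le\frac Kn .
\end{equation}

\section{Lemmas}\label{s:lem}
For a real array $f=\{f_i(j)\}$, put $|f_i|_\infty=\max_j|f_i(j)|$ and $[f]=\sum_i\sum_jp_jf_i(j)$. Products and powers of arrays are entrywise. The doubly centered array is
\[
f^\circ_i(j)=f_i(j)-\sum_kp_kf_i(k)-N^{-1}\sum_lf_l(j)+N^{-1}[f].
\]
The map $f\mapsto f^\circ$ is an orthogonal projection for the inner product $[fg]$. It has norm at most $4$ for each norm $[|f|^q]^{1/q}$ with $q\ge1$.

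\begin{lem}\label{l:cum}
Let $S=\sum_if_i(W_i)$ have cumulants $k_1,k_2,\dots$. There are absolute constants $K_0$ and $c$ such that the following hold.
\begin{enumerate}[(i)]
\item For all $l\ge1$, $|k_l|\le l!\,K_0^l\sum_i|f_i|_\infty^l$. For complex $\zeta$ with $K_0|\zeta|\max_i|f_i|_\infty<1$, we have $\EE e^{\zeta S}=\exp(\sum_lk_l\zeta^l/l!)$.
\item For $y>0$, $\PP(|S-\EE S|\ge y)\le2\exp(-cy^2/\sum_i|f_i|_\infty^2)$.
\item $k_1=[f]$, $\;k_2=\frac N{N-1}[(f^\circ)^2]$, and $k_3=\frac{N^2}{(N-1)(N-2)}[(f^\circ)^3]$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $W_i=w_{\pi(i)}$, where $w$ is a fixed assignment and $\pi$ is a uniform permutation.

(i) Barvinok (2016; Theorem 1.3 of the arXiv version) proved that a complex square matrix has nonzero permanent if all its entries lie within $\delta_0=0.195$ of $1$. Put $K_0=4/\delta_0$. Order the units so that $|f_i|_\infty$ is nondecreasing. Let $\phi_i(\zeta)=\EE\exp\{\zeta\sum_{l\le i}f_l(W_l)\}$, with $\phi_0=1$. Then $N!\,\phi_i(\zeta)$ is the permanent of the matrix whose $(l,k)$ entry is $\exp\{\zeta f_l(w_k)\}$ for $l\le i$ and $1$ for $l>i$.

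Fix $i$ and let $K_0|\zeta||f_i|_\infty\le1$. By the ordering, all entries of this matrix lie within $\delta_0/2$ of $1$. Let $P_k$ be the permanent after deleting row $i$ and column $k$. Barvinok's theorem gives $\sum_k(1+\omega_k)P_k\ne0$ whenever all $|\omega_k|\le\delta_0$. The sums $\sum_k\omega_kP_k$ fill the closed disc of radius $\delta_0\sum_k|P_k|$ about zero, so $|\sum_kP_k|>\delta_0\sum_k|P_k|$. Since $N!\,\phi_{i-1}=\sum_kP_k$,
\[
\Big|\frac{\phi_i(\zeta)}{\phi_{i-1}(\zeta)}-1\Big|\le\frac{(\delta_0/2)\sum_k|P_k|}{|\sum_kP_k|}\le\frac12 .
\]
Thus $\log(\phi_i/\phi_{i-1})$ is analytic and bounded by $\log2$ for $K_0|\zeta||f_i|_\infty\le1$. By Cauchy's estimate, its $l$th Taylor coefficient is at most $(K_0|f_i|_\infty)^l$ in modulus. Summing over $i$ proves (i).

(ii) For real $\zeta$, split $S=S'+S''$, where $S'$ contains the units with $K_0|\zeta||f_i|_\infty\le1/2$. By (i), $\log\EE e^{\zeta(S'-\EE S')}\le2K_0^2\zeta^2\sum_i|f_i|_\infty^2$. The other units satisfy $|f_i|_\infty\le2K_0|\zeta||f_i|_\infty^2$, so $|\zeta(S''-\EE S'')|\le4K_0\zeta^2\sum_i|f_i|_\infty^2$. Chernoff's bound gives (ii).

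(iii) We have $S-\EE S=\sum_id_{i\pi(i)}$, where $d_{ik}=f_i^\circ(w_k)$ has zero row and column sums. The variance is $\sum_{i,k}d_{ik}^2/(N-1)$ (Hoeffding, 1951). In the third moment, the triples with one, two and three distinct units contribute $\sum_{i,k}d_{ik}^3$ times $1/N$, $3/\{N(N-1)\}$ and $4/\{N(N-1)(N-2)\}$, respectively. These factors sum to $N/\{(N-1)(N-2)\}$.
\end{proof}

Let $\hat v_j=(N_j-1)\hat S(j,j)/N_j$ and $\cE=\{\hat v_j\ge\sigma_j^2/2\text{ for all }j\}$. A star marks a quantity computed from the imputed population.

\begin{lem}\label{l:E}
Under Assumption \ref{a:1}, $\PP(\cE^c)\le Ke^{-cn}$. On $\cE$, whether or not $\HN$ holds:
\begin{enumerate}[(i)]
\item $|\Delta|\le KX^3n^{-1/2}$;
\item the imputed population satisfies $CY_i^*=x$ for all $i$, has a common variance $\sigma^{*2}\ge c\max_j\sigma_j^2$ in all arms, and has $b^*\equiv0$ and $\kappa^*\le K\kappa$.
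\end{enumerate}
\end{lem}

\begin{proof}
We have $\hat v_j=N_j^{-1}\sum_{i:W_i=j}e_i(j)^2-\bar e_j^2$. By Lemma \ref{l:cum}(ii), the first term is below $3\sigma_j^2/4$ with probability at most $2e^{-cn}$, and $|\bar e_j|>\sigma_j/2$ with probability at most $2e^{-cN}$. This bounds $\PP(\cE^c)$.

Since $\sum_j(\hat\theta\tp C_j)^2\hat S(j,j)/N_j=X^2$, we have $|\Delta|\le X^3\sum_j|\hat m_3(j)|\hat S(j,j)^{-3/2}N_j^{-1/2}$. Also $|\hat m_3(j)|\le K\beta\sigma_j^3$ for every assignment. With \eqref{e:bk}, this gives (i).

For (ii), $CY_i^*=Cz=x$, and hence $b^*\equiv0$. In every arm, the centered imputed outcome is $e_i^*=e_i(W_i)-\bar e_{W_i}+d_{W_i}$, where $d_j=\Yh(j)-z_j-\sum_kp_k\{\Yh(k)-z_k\}$. On $\cE$, its second moment is $\sum_jp_j(\hat v_j+d_j^2)\ge c\max_j(\sigma_j^2+d_j^2)$. Its fourth moment is at most $K\max_j(\kappa\sigma_j^4+d_j^4)$. So $\kappa^*\le K\kappa$.
\end{proof}

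In the next two lemmas, the hypotheses of Theorem \ref{t:tail} hold, $N$ is large, and
\[
\varepsilon=rn^{-1/4}\to0 .
\]
Note that $r^4/N\le\varepsilon^4$. Define
\[
Z=\sum_ia_i(W_i)=\Gamma(C\Yh-x),\qquad Q=\sum_ia_i(W_i)a_i(W_i)\tp,\qquad D(\lambda)=\sum_i\{\lambda\tp a_i(W_i)\}^3,
\]
\[
H(\lambda)=\lambda\tp Z-\tfrac12\lambda\tp Q\lambda+\tfrac\eta3D(\lambda).
\]
For fixed $\lambda$, $H(\lambda)$ is a sum of the form treated in Lemma \ref{l:cum}. We first show that $T_\eta/2$ is nearly its maximum. Let $\omega_m$ be the volume of the unit ball in $\RR^m$.

\begin{lem}\label{l:max}
There are a constant $R\ge2$ and an event $\cG$ with $\PP(\cG^c)\le Ke^{-r^2}$ such that the following hold uniformly on $\cG$, with $\Lambda=\max_{|\lambda|\le Rr}H(\lambda)$.
\begin{enumerate}[(i)]
\item For all $y>0$, $\ \vol\{\lambda:|\lambda|\le Rr,\ H(\lambda)\ge y\}=\{1+O(\varepsilon)\}\,\omega_m\{2(\Lambda-y)_+\}^{m/2}$.
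\item $T_\eta=2\Lambda+O(\varepsilon^4)$ and $T_\eta=\{1+O(\varepsilon)\}|Z|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Let
\[
\cG=\cE\cap\{\|Q-I_m\|\le\varepsilon\}\cap\{|\bar e_j|\le K_1r\sigma_jN^{-1/2}\text{ for all }j\}.
\]
By Lemma \ref{l:cum}(ii), \eqref{e:norm} and \eqref{e:rho}, the second event fails with probability at most $K\exp(-c\varepsilon^2n)=K\exp(-cr^2n^{1/2})$. The third fails with probability at most $K\exp(-cK_1^2r^2)$. For a large constant $K_1$, we get $\PP(\cG^c)\le Ke^{-r^2}$. On $\cG$, $|Z|=|\sum_j\Gamma C_j\bar e_j|\le K_2r$ for a constant $K_2\ge1$. Put $R=5K_2$, and work on $\cG$.

(i) On the ball $|\lambda|\le Rr$, \eqref{e:rho} gives $|\nabla D|\le K\varepsilon^2$ and $\nabla^2H=-I_m+O(\varepsilon)$. Hence $H(\lambda)\le|\lambda||Z|-|\lambda|^2/4$, which is negative for $4K_2r<|\lambda|\le Rr$. The maximizer $\hat\lambda$ and the set $\{H\ge y\}$ therefore stay away from the boundary. Taylor's theorem gives $H(\lambda)=\Lambda-\{1+O(\varepsilon)\}|\lambda-\hat\lambda|^2/2$ on the ball. If $\Lambda>y$, the set $\{H\ge y\}$ thus lies between two balls centered at $\hat\lambda$ with radii $\{1+O(\varepsilon)\}\{2(\Lambda-y)\}^{1/2}$. Otherwise it has volume zero.

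(ii) Let $\lambda_0=Q^{-1}Z$, which lies in the ball. Then
\[
H(\lambda)-H(\lambda_0)\le-|\lambda-\lambda_0|^2/4+K\varepsilon^2|\lambda-\lambda_0|,
\]
and so
\begin{equation}\label{e:Lam}
2\Lambda=Z\tp Q^{-1}Z+\tfrac{2\eta}3D(\lambda_0)+O(\varepsilon^4).
\end{equation}
Let $\hat\Sigma=\Gamma\hat V\Gamma$ and $\lambda_1=\hat\Sigma^{-1}Z$, so that $X^2=Z\tp\lambda_1$. Since $\hat S(j,j)\le K\sigma_j^2$,
\[
Q-\hat\Sigma=\sum_j\Gamma C_jC_j\tp\Gamma\,\{N_j\bar e_j^2-\hat S(j,j)\}/N_j^2=O(r^2/N).
\]
Hence $\lambda_1-\lambda_0=O(r^3/N)$. It follows that $X^2=Z\tp Q^{-1}Z+O(\varepsilon^4)$ and $D(\lambda_1)=D(\lambda_0)+O(\varepsilon^4)$.

Next, $\Delta=\sum_i(\lambda_1\tp\hat a_i)^3$, where $\hat a_i=a_i(W_i)-\Gamma C_{W_i}\bar e_{W_i}/N_{W_i}=a_i(W_i)+O(r/N)$. Therefore
\[
|\Delta-D(\lambda_1)|\le Kr^3\sum_i\{\rho_i^2r/N+(r/N)^3\}=O(\varepsilon^4).
\]
By Lemma \ref{l:E}(i), $|\Delta|\le K\varepsilon X^2$, so the truncation in $\tilde X^2$ is inactive. Now \eqref{e:Lam} gives the first claim, and $\hat\Sigma=I_m+O(\varepsilon)$ gives the second.
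\end{proof}

\begin{lem}\label{l:lin}
For a unit vector $u$ and $t\in(0,R]$, write $w=r(t-1)$, $\mu=\mu(ru)$, $b=b(ru)$, and
\[
P(u,t,v)=\PP\{H(tru)\ge r^2/2+v\}.
\]
\begin{enumerate}[(i)]
\item Fix $v_0\in\RR$. For large $N$, all $u$ and $t$, and all $v\ge v_0$,
\[
P(u,t,v)\le\frac Kr\exp\Big\{-\frac{r^2}2+\frac{(\eta-1)\mu}3-\frac b4-\frac{w^2}{8R}-\frac vR\Big\}.
\]
\item Fix $v\in\RR$ and $L>0$. Uniformly over $u$ and $t$ with $|w|\le L$ and $b\le L$,
\[
P(u,t,v)=\frac{1+o(1)}{r\sqrt{2\pi}}\exp\Big\{-\frac{r^2}2+\frac{(\eta-1)\mu}3-\frac b2-\frac{w^2}2-v\Big\}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $G_i(j)=ru\tp a_i(j)$, $\bar G_i=ru\tp\bar a_i$, and $f=G-tG^2/2+\eta t^2G^3/3$. Then $P(u,t,v)=\PP(S\ge y)$, where $S=\sum_if_i(W_i)$ and $y=(r^2/2+v)/t$. By \eqref{e:rho}, $|f_i|_\infty\le2r\rho_i$, and
\[
\max_ir\rho_i\le K\varepsilon,\qquad\sum_i(r\rho_i)^3\le Kr\varepsilon^2,\qquad\sum_i(r\rho_i)^4\le K\varepsilon^4 .
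\]

\emph{Cumulants.} Put $\nu=\sum_i\bar G_i\sum_jp_jG_i(j)^2$ and $b_3=\sum_i\bar G_i^3$. Then $\mu$, $\nu$ and $b_3$ are $O(r\varepsilon^2)$, and also $|b_3|\le K\varepsilon b$. By \eqref{e:norm}, $G^\circ_i(j)=G_i(j)-\bar G_i$, so
\[
[(G^\circ)^2]=r^2-b,\qquad[G^\circ G^2]=\mu-\nu,\qquad[(G^\circ)^3]=\mu-3\nu+2b_3 .
\]
Expand $[(f^\circ)^2]$ and $[(f^\circ)^3]$. By H\"older's inequality, every term of degree at least four in $G$ is $O(\varepsilon^4)$. The factors $1+O(1/N)$ in Lemma \ref{l:cum}(iii) contribute $O(r^2/N)=O(\varepsilon^4)$. Thus
\[
k_1=-\frac{tr^2}2+\frac{\eta t^2\mu}3,\qquad
k_2=r^2-b-t(\mu-\nu)+O(\varepsilon^4),\qquad
k_3=\mu-3\nu+2b_3+O(\varepsilon^4).
\]
Lemma \ref{l:cum}(i) gives $|k_l|/l!\le(K\varepsilon)^l$ for $l\ge4$. It also shows that $\cK(\zeta)=\log\EE e^{\zeta S}$ is analytic for $|\zeta|\le c/\varepsilon$. Summing the series,
\[
\cK(1)=\frac{(1-t)r^2}2-\frac b2+\Big(\frac{\eta t^2}3-\frac t2+\frac16\Big)\mu+\frac{(t-1)\nu}2+\frac{b_3}3+O(\varepsilon^4).
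\]
Since $t-1=w/r$, this gives
\begin{equation}\label{e:K1}
\cK(1)-y=-\frac{r^2}2-\frac{w^2}{2t}-\frac vt+\frac{(\eta-1)\mu}3-\frac b2+O(\varepsilon^2|w|+\varepsilon b+\varepsilon^4).
\end{equation}
Differentiating the series, and decreasing $c$ if needed, gives
\begin{equation}\label{e:K2}
\begin{gathered}
\cK'(1)-y=-\frac{w^2}{2t}-\frac vt-b+O(r\varepsilon^2),\qquad
\cK''(1)=r^2-b+O(r\varepsilon^2),\\
\sup_{|\zeta|\le c/\varepsilon}|\cK'''(\zeta)|\le Kr\varepsilon^2 .
\end{gathered}
\end{equation}

\emph{Change of measure.} Let $d\tilde\PP=e^{S-\cK(1)}d\PP$. Then
\[
\PP(S\ge y)=e^{\cK(1)-y}\,\Omega,\qquad\Omega=\int_0^\infty e^{-q}\,\tilde\PP(y\le S\le y+q)\,dq\le1 .
\]
Suppose $b\le r^2/2$, so that $r^2/3\le\cK''(1)\le2r^2$. By \eqref{e:K2}, the characteristic function of $\{S-\cK'(1)\}/\cK''(1)^{1/2}$ under $\tilde\PP$ equals $\exp\{-q^2/2+O(|q|^3\varepsilon^2/r^2)\}$ for $|q|\le cr/\varepsilon$. On this range it differs from $e^{-q^2/2}$ by at most $K|q|^3(\varepsilon/r)^2e^{-q^2/4}$. By Esseen's smoothing inequality, the law of $S$ under $\tilde\PP$ is within Kolmogorov distance $K\varepsilon/r$ of $\mathcal N(\cK'(1),\cK''(1))$. Hence $\Omega\le K/r$.

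In the setting of (ii), $\cK'(1)-y=o(r)$ and $\cK''(1)/r^2\to1$. The normal approximation then gives $\Omega=\{1+o(1)\}/(r\sqrt{2\pi})$. With \eqref{e:K1} and $t\to1$, this proves (ii).

For (i), note that $\Omega\le Kr^{-1}e^{b/12}$ in all cases, because the right side exceeds one when $b>r^2/2$. In \eqref{e:K1}, we have $-b/2+O(\varepsilon b)\le-b/3$ and $O(\varepsilon^2|w|)\le w^2/(8R)+1$. It remains to check that
\[
-\frac{w^2}{2t}-\frac vt\le-\frac{w^2}{4R}-\frac vR+K .
\]
This is clear if $v\ge0$, or if $v_0\le v<0$ and $t\ge1/2$. If $v_0\le v<0$ and $t<1/2$, it follows from $w^2\ge r^2/4\ge4|v_0|$.
\end{proof}

\section{Proofs of the Main Theorems}\label{s:pf}
We begin with Theorem \ref{t:tail}, from which Theorems \ref{t:main} and \ref{t:X2} follow.

\begin{proof}[Proof of Theorem \ref{t:tail}]
Write $A=A_\eta$, $M=M_\eta$, $\Psi=\Psi_m(r)$ and $k=m/2$. Clearly $A\le M$. Since $\mu$ is odd and $b(rU)\le r^2$, Jensen's inequality gives $M\ge e^{-r^2/5}$. Consequently,
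\begin{equation}\label{e:negl}
r^m\PP(\cG^c)=o(\Psi M).
\end{equation}

\emph{Expected volume of a level set.} By Fubini's theorem, the set in Lemma \ref{l:max}(i) with $y=r^2/2+v$ has expected volume
\[
V(v)=\int_{|\lambda|\le Rr}\PP\{H(\lambda)\ge r^2/2+v\}\,d\lambda
=m\omega_m\,\EE\int_{-r}^{(R-1)r}P(U,1+w/r,v)(r+w)^{m-1}dw .
\]
The standard tail formula for $\chi^2_m$ reads $m\omega_mr^{m-2}e^{-r^2/2}=\{1+o(1)\}(2\pi)^k\Psi$. So Lemma \ref{l:lin}(i) gives, for each fixed $v_0$,
\begin{equation}\label{e:Vdom}
V(v)\le K\Psi Me^{-v/R}\qquad(v\ge v_0).
\end{equation}
Now fix $v$. By the same bound, the region where $|w|>L$ or $b(rU)>L$ contributes at most $K\Psi M(e^{-L^2/(16R)}+e^{-L/20})$. The integral of the approximation in Lemma \ref{l:lin}(ii) over this region obeys the same bound. On the remaining region, Lemma \ref{l:lin}(ii) applies. Letting $N\to\infty$ and then $L\to\infty$, we obtain
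\begin{equation}\label{e:V}
V(v)=(2\pi)^k\Psi\{e^{-v}A+o(M)\}.
\end{equation}

\emph{From volumes to tails.} Define
\[
F_N(v)=\frac{\PP(\cG,\ \Lambda\ge r^2/2+v)}{\Psi M},\qquad
\cI^kF(v)=\frac1{g_k}\int_0^\infty q^{k-1}F(v+q)\,dq,
\]
where $g_k=\int_0^\infty q^{k-1}e^{-q}dq$. We have $2^kk\omega_m=(2\pi)^k/g_k$. By Lemma \ref{l:max}(i), the contribution of $\cG$ to $V(v)$ is therefore $\{1+O(\varepsilon)\}(2\pi)^k\Psi M\,\cI^kF_N(v)$. From \eqref{e:negl} and \eqref{e:V},
\[
\cI^kF_N(v)=e^{-v}A/M+o(1)\quad\text{for each fixed }v .
\]
Since $F_N$ is nonincreasing, \eqref{e:Vdom} gives $F_N(v)\le K\,\cI^kF_N(v-1)\le Ke^{-v/R}$ on each fixed half-line $[v_0,\infty)$.

By Helly's theorem, every subsequence has a further subsequence along which $A/M$ tends to some $a\in[0,1]$ and $F_N$ tends pointwise to a nonincreasing $F$. Dominated convergence gives $\cI^kF(v)=ae^{-v}$ for all $v$. The operator $\cI^k$ fixes $e^{-v}$, and $\cI^k\cI^k=\cI^m$ by Tonelli's theorem and the beta integral. Hence $\cI^mF(v)=ae^{-v}$. Now $\cI^m$ is the $m$-fold iterate of $F\mapsto\int_v^\infty F$. Differentiating $m$ times gives $F(v)=ae^{-v}$ almost everywhere, and then everywhere by monotonicity.

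By Lemma \ref{l:max}(ii), for each $\delta>0$ and large $N$,
\[
F_N(\delta)\le\PP(\cG,\ T_\eta\ge r^2)/(\Psi M)\le F_N(-\delta).
\]
With \eqref{e:negl}, this shows that $\PP(T_\eta\ge r^2)/(\Psi M)-A/M\to0$ along the further subsequence. It therefore does so along the whole sequence.
\end{proof}

We record two facts for the next proofs.

\paragraph{Bounded thresholds.} Let Assumption \ref{a:1} and $\HN$ hold. Pass to a subsequence along which $\sum_i\bar a_i\bar a_i\tp\to B$, where $0\preceq B\preceq I_m$. By Lemma \ref{l:cum} and \eqref{e:rho}, $Z$ has mean zero and covariance tending to $I_m-B$, and every cumulant of $u\tp Z$ of order at least three tends to zero. So $Z$ converges in distribution to $\mathcal N(0,I_m-B)$. Lemma \ref{l:max}(ii), applied with $r=n^{1/8}$, gives $T_\eta=\{1+o_\PP(1)\}|Z|^2$. Thus, for every bounded sequence $r$,
\begin{equation}\label{e:bdd}
\PP(T_\eta\ge r^2)\le\{1+o(1)\}\Psi_m(r),\quad\text{with equality if }b\equiv0 .
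\end{equation}

\paragraph{From tails to $p$-values.} For nonrandom $r$, the monotonicity of tail probabilities gives
\begin{align}
\PP(T_\pi\ge r^2\mid W)>\alpha\text{ on }\cE&\ \Longrightarrow\ \PP\{p(T)\le\alpha\}\le\PP(T\ge r^2)+\PP(\cE^c),\label{e:up}\\
\PP(T_\pi\ge r^2\mid W)\le\alpha\text{ on }\cE&\ \Longrightarrow\ \PP\{p(T)\le\alpha\}\ge\PP(T\ge r^2)-\PP(\cE^c).\label{e:low}
\end{align}
If $\log(1/\alpha)=o(n^{1/2})$, then $\PP(\cE^c)=o(\alpha)$ by Lemma \ref{l:E}.

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Sampling distribution.} It suffices to treat sequences $r\le r_N$ that are bounded or tend to infinity. The first case is \eqref{e:bdd}. The second follows from Theorem \ref{t:tail}, because $A_1\le M_1\le1$. If $CY_i=x$ for all $i$, then $b\equiv0$ and $A_1=M_1=1$, so equality holds.

\emph{Randomization distribution.} Take any sequence of assignments in $\cE$. By Lemma \ref{l:E}, the imputed populations satisfy Assumption \ref{a:1} with $n^*\ge cn$, and $CY_i^*=x$ for all $i$. The law of $\tilde X^2_\pi$ given $W$ is the sampling distribution of $\tilde X^2$ in the imputed population. So (ii) follows from the equality case of (i).

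\emph{Type I error.} Fix $\delta\in(0,1)$ and take any sequence $\alpha\in[\alpha_N,1]$. We claim that $\PP\{p(\tilde X^2)\le\alpha\}\le\{1+\delta+o(1)\}\alpha$. This is trivial if $(1+\delta)\alpha\ge1$. Otherwise choose $r$ with $\Psi_m(r)=(1+\delta)\alpha$. Then $r^2\le K\{1+\log(1/\alpha)\}=o(n^{1/2})$. By (ii), the premise of \eqref{e:up} holds for large $N$, and (i) gives the claim. If $CY_i=x$ for all $i$, the choice $\Psi_m(r)=(1-\delta)\alpha$ in \eqref{e:low} gives the lower bound $\{1-\delta-o(1)\}\alpha$. Finally let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:X2}]
(i) Let $r^2\le K\{1+\log(1/\alpha_N)\}$. Then $\beta r^3N^{-1/2}\to0$, and $r^4/n\to0$ by \eqref{e:bk}. By \eqref{e:rho}, $\mu(rU)\to0$ uniformly, so $M_0\le1+o(1)$. For the imputed population, $A_0^*=M_0^*\ge1$ by Jensen's inequality. Theorem \ref{t:tail} and \eqref{e:bdd} give
\[
\PP(X^2\ge r^2)\le\{1+o(1)\}\Psi_m(r),\qquad\PP(X_\pi^2\ge r^2\mid W)\ge\{1-o(1)\}\Psi_m(r)\ \text{ on }\cE .
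\]
These are the only inequalities used for the upper bound in the last step of the previous proof.

(ii) By (i), it suffices to treat sequences $\alpha\ge\alpha_N$ that tend to zero. Rescale the contrast and the outcomes so that $C=(1,-1)$ and $\sigma_1^2/p_1+\sigma_2^2/p_2=1$. Let $\langle\cdot\rangle$ denote an average over units. Then $\mu(r)=\gamma r^3$ and $b(r)=s^2r^2$, where
\[
s^2=\big\langle\{e(1)-e(2)\}^2\big\rangle,\qquad
\gamma=\frac1{N^{1/2}}\cdot\frac{\langle e(1)^3\rangle/p_1^2-\langle e(2)^3\rangle/p_2^2}{\{\langle e(1)^2\rangle/p_1+\langle e(2)^2\rangle/p_2\}^{3/2}} .
\]
The same formula gives $\gamma^*$, with $e^*$ in place of both $e(1)$ and $e(2)$.

Under $\HN$ we have $z_1-z_2=\bar Y(1)-\bar Y(2)$, so $e^*$ is the centered version of the vector $(e_i(W_i))_{i\le N}$. Centering contracts the $\ell^2$ norm. Hence, for every assignment, $\langle\{e^*-e(j)\}^2\rangle\le s^2$ for $j=1,2$. The vectors $e^*$, $e(1)$ and $e(2)$ have second moments at most $K$ and fourth moments at most $K\kappa$. By the Cauchy--Schwarz inequality, their third moments are $O(\kappa^{1/2})$, and
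\[
|\langle e^{*2}\rangle-\langle e(j)^2\rangle|\le Ks,\qquad|\langle e^{*3}\rangle-\langle e(j)^3\rangle|\le Ks\kappa^{1/2}.
\]
On $\cE$, Lemma \ref{l:E} gives $\langle e^{*2}\rangle\ge c$. So there is a constant $K_3$ with $|\gamma^*-\gamma|\le K_3sn^{-1/2}$ on $\cE$.

Define the nonrandom function
\[
\psi(r)=\Psi_1(r)\cosh(\gamma r^3/3)\exp(-K_3sr^3n^{-1/2}).
\]
It is continuous and $\psi(0)=1$. At $\bar r=2\{\log(1/\alpha)\}^{1/2}$ we have $\gamma\bar r^3=o(\bar r^2)$, so $\psi(\bar r)\le\alpha^{2-o(1)}$. For fixed $\delta>0$, we can thus choose $r\le\bar r$ with $\psi(r)=(1+\delta)\alpha$. This $r$ is $o(n^{1/4})$. It tends to infinity, because $\psi$ is bounded away from zero on bounded sets.

The function $\log\cosh$ is $1$-Lipschitz. Theorem \ref{t:tail} for the imputed population therefore gives, uniformly on $\cE$ and for large $N$,
\[
\PP(X_\pi^2\ge r^2\mid W)=\{1+o(1)\}\Psi_1(r)\cosh(\gamma^*r^3/3)\ge\{1-o(1)\}\psi(r)>\alpha .
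\]
Theorem \ref{t:tail} for the true population gives
\begin{align*}
\PP(X^2\ge r^2)&\le\{1+o(1)\}\Psi_1(r)\cosh(\gamma r^3/3)\,e^{-s^2r^2/5}\\
&=\{1+o(1)\}(1+\delta)\alpha\exp(K_3sr^3n^{-1/2}-s^2r^2/5).
\end{align*}
The last exponent is at most $5K_3^2r^4/(4n)=o(1)$. Apply \eqref{e:up} and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:barrier}]
\emph{The populations.} Let $h$ be the largest integer with $2h+1\le\{(\kappa_N-1)N\}^{1/4}$. Then $h\asymp(\kappa_NN)^{1/4}$ and $h^2=o(N)$. Consider the population
\[
\begin{array}{c|cccc}
(Y_i(1),Y_i(2))&(1,1)&(1,-1)&(-1,-1)&(-1-2h,-1)\\\hline
\text{number of units}&N_1&h&N_1-h-1&1
\end{array}
\]
Both arms have mean zero and variance at least one. So $\HN$ holds, and $\kappa\le1+(2h+1)^4/N\le\kappa_N$.

Let $\PP_+$ be the law of the data $(W,Y^\obs)$ when the units of this population are labelled uniformly at random. Define $\PP_-$ in the same way, with the two arms interchanged. For $0\le l\le h$, define $\PP_l$ in the same way from the population with no treatment effect, $N_1+l$ outcomes equal to $1$, and $N_1-l$ equal to $-1$. For large $N$, condition \eqref{e:nondeg} holds under every $\PP_l$.

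\emph{The likelihood ratio.} Take a data set with all outcomes in $\{-1,1\}$ and with $q_j$ ones in arm $j$, where $q_1+q_2=N_1+l$ and $q_1\ge q_2$. Under both $\PP_+$ and $\PP_l$, all such data sets with the same $(q_1,q_2)$ are equally likely. Under $\PP_+$, they arise only if the outlying unit is in arm 2 and exactly $l$ units of type $(1,-1)$ are in arm 1. Write $(q)_l=q(q-1)\cdots(q-l+1)$. The likelihood ratio of $\PP_+$ to $\PP_l$ at this data set is
\[
\frac{\binom{N_1}{q_1-l}\binom hl\binom{N_1-h-1}{N_1-q_1}}{\binom{N_1+l}{q_1}\binom{N_1-l}{N_1-q_1}}
=\binom hl\frac{(q_1)_{h+1}}{(N_1+l)_l\,(N_1-l)_{h+1-l}}
\ge\binom hl\Big(\frac{q_1-h}{N_1+h}\Big)^{h+1}.
\]
Put $\xi=\{c_0\log(1/\alpha_N)/N\}^{1/2}/2$. Condition \eqref{e:nondeg} forces $\xi\le1$. If $\hat\tau=2(q_1-q_2)/N_1\ge2\xi$, then $q_1\ge N_1(1+\xi)/2$. Since $h^2=o(N)$, the ratio is then at least $\binom hl2^{-h}(1+\xi)^h/3$ for large $N$. The same bound holds for $\PP_-$ when $\hat\tau\le-2\xi$. Different values of $l$ correspond to disjoint sets of data, so
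\[
\PP_+(\text{reject})+\PP_-(\text{reject})
\ge\frac{(1+\xi)^h}3\sum_{l=0}^h\binom hl2^{-h}\,\PP_l(\text{reject},\ |\hat\tau|\ge2\xi)
\ge\frac{2^{h\xi}c_0\alpha_N}3 .
\]
By hypothesis, $h\xi\asymp\{\kappa_N\log^2(1/\alpha_N)/N\}^{1/4}\to\infty$. Some labelling of one of the two populations has rejection probability at least half of this bound. This proves the first claim.

\emph{The two FRTs satisfy \eqref{e:nondeg}.} In a population as in \eqref{e:nondeg}, the imputation is correct. Let $\bar y=\bar Y(1)$. The arm means are $\bar y\pm\hat\tau/2$, and direct calculation gives
\[
X^2=\frac{(N_1-1)\hat\tau^2}{2-2\bar y^2-\hat\tau^2/2},\qquad
\Delta=-2X^2\Big(\frac{N_1-1}{N_1}\Big)^2\frac{\hat\tau^2(1-3\bar y^2-\hat\tau^2/4)}{(2-2\bar y^2-\hat\tau^2/2)^2}.
\]
So both statistics are strictly increasing in $|\hat\tau|$ on a fixed interval $[0,c_1]$, and are at least $cN$ outside it.

Let $\tau_0$ be the smallest attainable value of $|\hat\tau|$ with $\PP(|\hat\tau|\ge\tau_0)\le\alpha_N$. Lemma \ref{l:cum}(ii) and $\log(1/\alpha_N)=o(N)$ show that $\tau_0$ exists and tends to zero. Both FRTs therefore reject whenever $|\hat\tau|\ge\tau_0$.

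The count $q_1$ is hypergeometric and symmetric about its mean. When $|\hat\tau|\le1/2$, the ratio of its probabilities at $q_1+1$ and at $q_1$ is
\[
\frac{q_2(N_1-q_1)}{(q_1+1)(N_1-q_2+1)}=1+O(|\hat\tau|+1/N).
\]
So the atom of $|\hat\tau|$ just below $\tau_0$ has at most twice the probability of the atom at $\tau_0$. By the minimality of $\tau_0$, $\PP(|\hat\tau|\ge\tau_0)\ge\alpha_N/3$. The central atom of $q_1$ is its mode, and has probability at least $cN^{-1/2}$ by Chebyshev's inequality. Multiplying the ratios, and summing over $\lceil N^{1/2}\rceil$ atoms starting at $\tau_0$, gives
\[
\alpha_N\ge\PP(|\hat\tau|\ge\tau_0)\ge c\exp(-KN\tau_0^2).
\]
Since $\alpha_N\to0$, it follows that $N\tau_0^2\ge c\log(1/\alpha_N)$. This proves \eqref{e:nondeg}.
\end{proof}

\section{Proofs of Other Results}\label{s:other}
\begin{proof}[Proof of Proposition \ref{p:fact}]
The first four moments of the $y_i$ are $0$, $3$, $6$ and $21$, so $\kappa=7/3$. Also $CY_i=0$ for all $i$. The claim for $\tilde X^2$ is thus the equality case of Theorem \ref{t:main}(iii).

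For $X^2$, we have $b\equiv0$ and $\mu(r)=\gamma r^3$, where
\[
\gamma=\frac1{N^{1/2}}\cdot\frac{16\cdot6\,(1+27-8-8)}{\{4\cdot3\,(1+9+4+4)\}^{3/2}}=\frac8{9\sqrt6\,N^{1/2}} .
\]
In the imputed population, $\mu^*$ is proportional to $\sum_jC_j^3=0$. For $r\to\infty$ with $r=o(N^{1/4})$, Theorem \ref{t:tail} gives
\[
\frac{\PP(X^2\ge r^2)}{\Psi_1(r)}=\{1+o(1)\}\cosh(\gamma r^3/3),\qquad
\frac{\PP(X_\pi^2\ge r^2\mid W)}{\Psi_1(r)}=1+o(1)\ \text{ on }\cE .
\]
Apply \eqref{e:up} and \eqref{e:low} with $\Psi_1(r)=(1\pm\delta)\alpha_N$. In both cases $r^2/N^{1/3}\to2t$, so $\gamma r^3/3\to16t^{3/2}/(27\sqrt3)$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:fwer}]
For each $N$, select the true weak null hypothesis with the largest rejection probability. Its number of contrasts is less than $J$, so we may take it to be constant along subsequences. By Theorem \ref{t:main}(iii) with $\alpha_N=\alpha/d$, its rejection probability is at most $\{1+o(1)\}\alpha/d$. The union bound gives the result. For $J=2$ and $X^2$, use Theorem \ref{t:X2}(ii) instead.
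\end{proof}
\end{document}
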